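\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\fnl}{{f_{\rm NL}}}
\newcommand{\phih}{\widehat{\phi}}
\newcommand{\phim}{\widehat{\phi}^{\rm\,M}}
\newcommand{\Ex}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ub}{\boldsymbol{U}}
\newcommand{\Wb}{\boldsymbol{W}}
\newcommand{\Xb}{\boldsymbol{X}}
\newcommand{\Zb}{\boldsymbol{Z}}
\newcommand{\vb}{\boldsymbol{v}}
\newcommand{\eb}{\boldsymbol{e}}
\newcommand{\oneb}{\boldsymbol{1}}
\newcommand{\St}{\widetilde{\Sigma}}
\newcommand{\Dc}{{\cal D}}
\newcommand{\Ec}{{\cal E}}
\newcommand{\Fc}{{\cal F}}
\newcommand{\Gc}{{\cal G}}
\newcommand{\Hc}{{\cal H}}
\newcommand{\Nc}{{\cal N}}
\newcommand{\Pc}{{\cal P}}
\newcommand{\Vc}{{\cal V}}

\newtheorem{result}{Result}

\begin{document}
\title{In-fill estimation of $\fnl$ for rough Gaussian fields: the optimal rate depends on the sky}
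\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of $\fnl$ in the exact local model from one full-sky map with $n$ pixels and white noise, as the resolution increases. The Gaussian field has variance $\sigma^2$ and a known, regular covariance with spectrum $C_l\asymp(1+l)^{-2-2\nu}$, $0<\nu<1$. There is no beam or transfer function. For fixed $\fnl\neq0,\pm1/(2\sigma)$ we find the optimal rate at every bounded noise level, and it turns out to be random. With a fixed noise level it is $n^{-(2+3\nu)/(4+8\nu)}$ on the skies where the field crosses the value $-1/(2\fnl)$, and $n^{-1/(2+2\nu)}$ on the others. Without noise the two rates are $n^{-2}$ and $n^{-1/2}$. A single estimator attains both. With noise the Fisher information is finite, but its order is set by the faster rate. The Cramer-Rao bound is therefore smaller than the local minimax mean square error by a power of $n$. We also show that the faster rate is lost when an unknown offset, or one unknown higher order term, is added to the model.
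\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{In-fill estimation of $\fnl$}{In-fill estimation of $\fnl$}

\section{Introduction}
In the local model of primordial non-Gaussianity, a noisy sky map is
\begin{equation}\label{eq:model}
X_i=Y_i+\tau Z_i,\qquad Y_i=U_i+\phi\,(\,U_i^2-\sigma^2\,),\qquad i=1,\dots,n.
\end{equation}
Here $\phi=\fnl$, the $U_i=U(x_i)$ are values of a zero-mean Gaussian field of variance $\sigma^2$ on the unit sphere, and the $Z_i$ are independent $N(0,1)$ variables, independent of $U$. We ask how well $\phi$ can be estimated from $\Xb=(X_1,\dots,X_n)$. There is only one sky, so the relevant limit is the {\it in-fill} limit, in which the field is fixed and the pixels become dense.

The usual answer is the Cramer-Rao (CR) bound $1/\Fc_n(\phi)$, where the {\it Fisher information} $\Fc_n(\phi)$ is the variance of the score. Babich \cite{babich} and Creminelli et al.\ \cite{crem} computed it by expanding the likelihood in $\phi$, and argued that estimators based on the bispectrum attain it (see also Smith et al.\ \cite{smith}). The bound remains the standard measure of what a map can tell us about $\fnl$ (e.g., Chen et al.\ \cite{chen}). Marinucci \cite{marinucci} and Durastanti \cite{durastanti} have proved high resolution limit theorems, but these concern bispectrum statistics rather than arbitrary estimators.

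Tenorio \cite{tenorio} pointed out a feature that the expansions miss. For $\phi\neq0$,
\begin{equation}\label{eq:square}
Y=\phi\,W^2-\ell_\phi,\qquad W=U+\frac1{2\phi},\qquad \ell_\phi=\sigma^2\phi+\frac1{4\phi}.
\end{equation}
Thus $Y$ has an {\it edge} at $-\ell_\phi$, which it reaches on the {\it fold} $\{W=0\}$. Without noise the edge invalidates the CR inequality. For independent pixels Tenorio found that an estimator based on the extreme observation has a mean square error (MSE) that decreases as $n^{-4}$, as one expects for a density with an inverse square root singularity (Ibragimov \& Has'minskii \cite{ih}). That note ends by asking what happens under in-fill asymptotics with cosmological covariances, and whether the estimators are robust against higher order terms.

We answer both questions for rough fields with a known power-law covariance, and we allow noise. The assumptions are given in Section \ref{sec:main}. One might expect noise to remove the effect of the edge, because it makes the likelihood positive and smooth. The following special case of our theorems shows that it does not.\\

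\noindent
{\bf Example.} Let $U$ have covariance $\sigma^2-|x-y|$ with $\sigma^2>4/3$, and let the pixels be evenly spread. Fix $\tau>0$ and $\phi\neq0,\pm1/(2\sigma)$. The field crosses the fold with a probability strictly between 0 and 1. If it does not, the best possible error is of order $n^{-1/3}$. If it does, the best possible error is of order $n^{-7/16}$. The CR bound is of order $n^{-7/8}$, and yet every estimator has MSE at least of order $n^{-2/3}$ at some parameter near $\phi$.\\

The example shows that: (i) the optimal rate is a property of the realized sky; (ii) the edge still gives a polynomial gain when the noise in each pixel does not decrease; (iii) the CR bound can be wrong by a power of $n$ even for a smooth likelihood, because the Fisher information averages over skies of both kinds.

The slower rate is familiar. It is the rate for the scale of a Gaussian field observed with noise (Tang et al.\ \cite{tang}, Castruccio \cite{castruccio}; see Gloter \& Jacod \cite{gloter} for diffusions). We know of no earlier result that gives the faster rate for a noisy field, or the dichotomy between the two.

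In Section \ref{sec:toy} we use a toy calculation to explain the rates. In Section \ref{sec:gen} we state the theorems, construct the estimator and prove the lower bounds. Five technical results are proved in the Appendix.

\section{The toy case}\label{sec:toy}
This section is only motivation and is not used in the proofs.

Take one observation $X=\phi W^2-\ell_\phi+\tau Z$ and pretend that $W$ has a flat density. Give $X$ the weight $\exp(-X/(\phi w^2))$, where $w$ is small. Under this weight $W$ becomes $N(0,w^2/2)$ and $\tau Z$ acquires the mean $-\tau^2/(\phi w^2)$. Hence the weighted mean of
\begin{equation}\label{eq:toy}
X+\frac{\tau^2}{\phi w^2}-\frac{\phi w^2}{2}
\end{equation}
is exactly $-\ell_\phi$. A weighted average of \eqref{eq:toy} is a smooth version of the extreme observation, and it tolerates noise of size $w^2$.

Now suppose that the field varies by $h^\nu$ over a distance $h$, and average the data over cells of diameter $h$. The noise drops to $\tau/(h\sqrt n)$, but we cannot resolve $W$ below $w=h^\nu$. We therefore choose $h$ so that $\tau/(h\sqrt n)=h^{2\nu}$. If the sky has a fold, about $M=w/h^2$ cells have $|W|\le w$. This suggests an error $w^2/\sqrt M=h^{1+3\nu/2}$, which is the correct rate.

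The difficulty is the factor $1/\sqrt M$. Given the rest of the sky, the density of $W$ in a cell is far from flat. Each cell then has a bias comparable to its standard deviation, and these biases are correlated over long distances. We will cancel them with a quadratic form in nearby pixels. This is possible because the small scale variance of $Y$ is proportional to $W^2$, and so provides a second measurement of the distance to the edge.

\section{The general case}\label{sec:gen}

\subsection{Assumptions and main results}\label{sec:main}
Distances are Euclidean distances in $\R^3$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $a\asymp b$ means $cb\le a\le Cb$. The field $U$ is continuous and isotropic, with covariance $K(x,y)=\sigma^2-\gamma(|x-y|)$ and angular power spectrum $C_l$. The covariance and $\tau$ are known. We fix $0<\nu<1$ and assume throughout:
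\begin{itemize}
\item[(A1)] $C_l\asymp(1+l)^{-2-2\nu}$ for all $l\geq0$.
\item[(A2)] $\gamma(t)/t^{2\nu}\to1$ as $t\to0$, and $\gamma$ has six continuous derivatives on $(0,2]$ with $|\gamma^{(j)}(t)|\le Ct^{2\nu-j}$ for $j\le6$.
\item[(A3)] The pixels are at least $cn^{-1/2}$ apart, every point of the sphere is within $Cn^{-1/2}$ of a pixel, and $0\le\tau=\tau_n\le C$.
\end{itemize}
The limit 1 in (A2) is a choice of units. The main example is $\gamma(t)=t^{2\nu}$ with $\sigma^2>4^\nu/(1+\nu)$, for which
\begin{equation}\label{eq:sw}
C_l\propto\Gamma(l-\nu)/\Gamma(l+2+\nu),\qquad l\geq1.
\end{equation}
This is the Sachs-Wolfe spectrum with spectral index $1-2\nu$ (Bond \& Efstathiou \cite{bond}).

Define the event
\[
\Ec_\phi=\{\,\min W<0<\max W\,\},
\]
where the extrema are over the sphere, and let $\Ec_0$ be empty. The monopole of $U$ is a nondegenerate Gaussian variable independent of the rest of the field. Hence, for $\phi\neq0$, we have $0<P(\Ec_\phi)<1$, and $\min|W|>0$ almost surely outside $\Ec_\phi$. We call $0$ and $\pm1/(2\sigma)$ the {\it exceptional} values of $\phi$. At all other values the derivative $\ell'_\phi=\sigma^2-1/(4\phi^2)$ is defined and nonzero.

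The slow rate $s_n$ and the fast rate $r_n$ are given by
\[
s_n=\max\left\{n^{-1/2},\,(\tau^2/n)^{\frac1{2+2\nu}}\right\},\qquad r_n=\max\{n^{-2},\rho_n\},
\]
\[
\rho_n=\max\left\{\tau^{3/4}n^{-1/2},\,(\tau^2/n)^{\frac{2+3\nu}{4+8\nu}}\right\}.
\]
The three terms that make up $r_n$ dominate, in this order, for $\tau\le n^{-2}$, for $n^{-2}\le\tau\le n^{-\nu}$ and for $\tau\geq n^{-\nu}$. In every case $r_n/s_n\le Cn^{-c}$.

\begin{theorem}\label{th:upper}
There is an estimator $\phih$ such that $\phih-\phi=O_P(s_n)$ for every $\phi$, and
\[
(\,\phih-\phi\,)\,I_{\Ec_\phi}=O_P(r_n)
\]
for every non-exceptional $\phi$. The same bounds hold for $\phih-\phi_n$ when the true parameter is a sequence $\phi_n=\phi+O(s_n)$.
\end{theorem}

Let $A$ be an event determined by the field $U$. We call two sequences of data vectors $\Xb$ and $\Xb'$ {\it indistinguishable on} $A$ if
\[
\sup_{S\subset\R^n}\left|\,P(A,\,\Xb\in S)-P(A,\,\Xb'\in S)\,\right|\to0,
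\]
where the supremum is over Borel sets.

\begin{theorem}\label{th:lower}
Fix $\phi$ and $A$. Suppose that either {\rm(i)} $\delta_n=o(r_n)$, or {\rm(ii)} $\delta_n=o(s_n)$ and $A$ is disjoint from $\Ec_\phi$. Then the data with parameters $\phi$ and $\phi+\delta_n$ are indistinguishable on $A$. In particular, every estimator $T$ satisfies
\[
P_\phi\left(A,\,|T-\phi|\geq\tfrac12|\delta_n|\right)+P_{\phi+\delta_n}\left(A,\,|T-\phi-\delta_n|\geq\tfrac12|\delta_n|\right)\geq P(A)-o(1).
\]
\end{theorem}

So, at a non-exceptional $\phi$, the rate of Theorem \ref{th:upper} cannot be improved locally uniformly on any set of skies of positive probability.

\begin{theorem}\label{th:cr}
Let $\tau>0$. Then $\Fc_n(0)=O(s_n^{-2})$, whereas $\Fc_n(\phi)\asymp\rho_n^{-2}$ for every non-exceptional $\phi$. For such $\phi$ and large $n$,
\[
\inf_T\,\sup_{|t-\phi|\le s_n}\Ex_t\,(T-t)^2\;\geq\;c\,s_n^2\;\geq\;\frac{n^{c}}{\Fc_n(\phi)}.
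\]
\end{theorem}

\begin{theorem}\label{th:robust}
Add a term $\psi\,U_i^k$ to $Y_i$, where $k=0$ or $k\geq3$ is a fixed integer. Let $\phi\neq0$ and $\delta_n=o(s_n)$. Then there are $\psi_n=O(\delta_n)$ such that the data with parameters $(\phi,0)$ and $(\phi+\delta_n,\psi_n)$ are indistinguishable on every event $A$ determined by $U$.
\end{theorem}

The constants in the proofs are uniform for $\phi$ in compact sets that exclude $0$, and $n$ is always assumed large.

\subsection{Blocks and a local identity}\label{sec:blocks}
We group pixels in small blocks that all look like one fixed planar pattern. The pattern consists of $y_0=0$ and the points $y_1,\dots,y_J$ of Result \ref{res:nodes}. We fix a small constant $\eta>0$ and then a large constant $\Lambda$.

Given a scale $h\to0$ with $h\geq\Lambda n^{-1/2}$, choose a maximal set of pixels $z$ that are at least $10h$ apart. The number of these {\it centers} is of order $h^{-2}$. For $x$ near $z$, let $\xi_z(x)\in\R^2$ be the projection of $x$ on the tangent plane at $z$, divided by $h$. Put $N=\lfloor nh^2/\Lambda^2\rfloor$. For $j=0,\dots,J$ choose a {\it cluster} $B_z^j$ of $N$ pixels near $z$ with $|\xi_z(x_i)-y_j|\le\eta$, in such a way that $z\in B_z^0$. This is possible by (A3). The {\it block} $B_z$ is the union of these disjoint clusters, and it lies within distance $h$ of $z$. We write $B_z'=B_z\setminus B_z^0$. A bar denotes the average over $B_z^0$.

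We also need a width $w$. We allow three cases: $w=\infty$; $w=h^\nu$; and $0<w\le h^\nu$ with $N=1$. Define
\[
\alpha=h^{2\nu}/w^2,\qquad \omega_z=\exp\left(-\overline{W^2}/w^2\right).
\]
Result \ref{res:identity} provides a symmetric matrix $\Psi_z$ indexed by $B'_z$ and a number $b_z$, neither of which depends on $\phi$, with the following properties. The variable
\[
G_z=\overline{W^2}-\sum_{i,k\in B'_z}(\Psi_z)_{ik}\,W_i^2W_k^2-b_z
\]
satisfies, for every $\phi\neq0$,
\begin{equation}\label{eq:identity}
\Ex\,(\omega_zG_z)=0.
\end{equation}
Furthermore, with $\|\cdot\|_F$ the Frobenius norm,
\begin{equation}\label{eq:psi}
\Psi_z\oneb=0,\qquad\|\Psi_z\|_F\le\frac{C}{Nh^{2\nu}(1+\alpha)},\qquad|b_z|\le Cw^2.
\end{equation}

The identity \eqref{eq:identity} is built to survive the addition of any cubic polynomial to $W$. This idea is borrowed from filters that annihilate polynomials (e.g., Istas \& Lang \cite{istas}), although here the filter may only use $W^2$. It makes distant blocks nearly uncorrelated. Indeed, the sum of $(h/|z-z'|)^{4-2\nu}$ over $z'\neq z$ is bounded because $4-2\nu>2$, so Result \ref{res:corr} gives
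\begin{equation}\label{eq:sum}
\sum_{z\neq z'}\left|\,\Ex\,(\omega_zG_z\,\omega_{z'}G_{z'})\,\right|\le Ch^{-2}\max_z\Ex\,(\omega_zG_z^2).
\end{equation}

The observable version of the quadratic form is
\[
Q_z=\sum_{i,k}(\Psi_z)_{ik}X_iX_k-\tau^2\,{\rm tr}\,\Psi_z .
\]
Since $\Psi_z\oneb=0$, it does not change when a common value $y$ is subtracted from the $X_i$. It follows that $\Ex(Q_z\,|\,U)=\phi^2\sum(\Psi_z)_{ik}W_i^2W_k^2$. The usual moment bounds for Gaussian linear and quadratic forms also give, for $m\geq1$ and any $y$ determined by $U$,
\begin{equation}\label{eq:Q}
\Ex\left(\,|Q_z|^m\,|\,U\,\right)^{1/m}\le C_m\|\Psi_z\|_F\Big(\,\tau^2+\sum_{i\in B_z'}(Y_i-y)^2\Big).
\end{equation}

\subsection{Moment estimates}\label{sec:moment}
We first obtain the slow rate. Take $h=\Lambda s_n$ and $w=\infty$, so that $\omega_z=1$. Choose a unit vector $\theta\in\R^3$ orthogonal to both $\sum_zz$ and $\sum_zb_zz$, and put $d_z=\theta\cdot z$. Define
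\[
\phim=\frac{\sum_zd_z\,Q_z}{\sum_zd_z\,\bar X_z}.
\]
This is a dipole of the small scale power divided by a dipole of the map. It is a simple relative of the realization-normalized bispectrum of \cite{crem,smith}.

Let $D_z=\phi\bar X_z+\frac14+\phi^2(\sigma^2-b_z)-Q_z$. By the choice of $\theta$,
\[
\phim-\phi=-\sum_zd_zD_z\Big/\sum_zd_z\bar X_z .
\]
We have $\tau^2\le CNh^{2\nu}$, so \eqref{eq:Q} with $y=Y(z)$ gives $\Ex D_z^2\le C$ for bounded $\phi$. Given $U$, the $D_z$ are independent with means $\phi^2G_z$. Hence \eqref{eq:sum} shows that $\Ex(\sum d_zD_z)^2\le Ch^{-2}$. The constant in \eqref{eq:sum} does not depend on $\phi$, so this bound is uniform on bounded sets and extends to $\phi=0$ by continuity.

It remains to show that $h^2\sum d_z\bar X_z$ stays away from zero in probability. Every subsequence has a further subsequence along which $\theta$ converges and the counting measure of the centers, multiplied by $h^2$, converges weakly. The limit is comparable to the area measure. Along this subsequence $h^2\sum d_z\bar X_z\to\int Y\,d\mu$ in probability, where $\mu$ is a nonzero signed measure of total mass zero. The variable $\int U\,d\mu$ is a nondegenerate Gaussian, and adding $t$ to the monopole of $U$ adds $2\phi t\int U\,d\mu$ to $\int Y\,d\mu$. So $\int Y\,d\mu\neq0$ almost surely, whether or not $\phi=0$. We conclude that
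\begin{equation}\label{eq:pilot}
\phim-\phi=O_P(s_n).
\end{equation}
The same argument applies along any convergent sequence of parameters.

\subsection{Edge estimates}\label{sec:edge}
We now use a second set of blocks, with
\begin{equation}\label{eq:hw}
\begin{array}{lll}
h=\Lambda n^{-1/2},&w=\max\{\sqrt\tau,\,1/n\}&\quad\mbox{if }\tau\le n^{-\nu},\\[3pt]
h=\Lambda(\tau^2/n)^{1/(2+4\nu)},\quad&w=h^\nu&\quad\mbox{if }\tau>n^{-\nu}.
\end{array}
\end{equation}
In the first case $N=1$. Put $M=w/h^2$. In both cases $w\le Cn^{-c}$ and
\begin{equation}\label{eq:scales}
\tau/\sqrt N\le Cw^2,\qquad M\geq c,\qquad s_n\sqrt M\le C,\qquad w^2/\sqrt M\asymp r_n .
\end{equation}
For a trial value $t\neq0$, the analogue of \eqref{eq:toy} and the estimate of $\ell_\phi$ are
\[
F_z(t)=\bar X_z+\frac{\tau^2}{Ntw^2}-\frac{Q_z}{t}-t\,b_z,\qquad
\widehat\ell(t)=-\frac{\sum_ze^{-\bar X_z/(tw^2)}F_z(t)}{\sum_ze^{-\bar X_z/(tw^2)}} .
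\]

To study the error, let $\phi\neq0$ and define
\[
\Omega_z(t)=e^{-(\bar X_z+\ell_\phi)/(tw^2)},\qquad T_z(t)=\Omega_z(t)\,(\,F_z(t)+\ell_\phi\,).
\]
Then $\widehat\ell(t)-\ell_\phi=-\sum T_z(t)/\sum\Omega_z(t)$. We restrict $t$ to $1/2\le t/\phi\le2$. Let $\zeta_z=\sqrt N\bar Z_z$, which is $N(0,1)$, and let $L_z=1+|\zeta_z|+(\overline{W^2}+|Q_z|)/w^2$. Since $\bar X_z+\ell_\phi=\phi\overline{W^2}+\tau\bar Z_z$, the bounds \eqref{eq:psi} and \eqref{eq:scales} give
\begin{equation}\label{eq:Omega}
\omega_z^2\,e^{-C|\zeta_z|}\le\Omega_z(t)\le\omega_z^{1/2}e^{C|\zeta_z|},\qquad|T_z(t)|+|T_z'(t)|\le Cw^2\,\Omega_z(t)L_z^2 .
\end{equation}
By \eqref{eq:psi} we have $\|\Psi_z\|_F\le Cw^2/(Nh^{4\nu})$. So \eqref{eq:Q} with $y=-\ell_\phi$ and Result \ref{res:moments} show that $\Ex(\omega_z^{1/2}e^{C|\zeta_z|}L_z^m)\le C_mw$ for every $m$. Therefore
\begin{equation}\label{eq:T}
\Ex\,T_z(\phi)^2\le Cw^5,\qquad\Ex\,\sup_t|T_z'(t)|\le Cw^3 .
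\end{equation}
The same estimates give $\Ex(\omega_zG_z^2)\le Cw^5$.

Given $U$, the $T_z$ are independent, and $Q_z$ is independent of $\bar Z_z$. The weight $e^{-\tau\bar Z_z/(\phi w^2)}$ moves the mean of $\tau\bar Z_z$ to $-\tau^2/(N\phi w^2)$. Hence
\[
\Ex\,(\,T_z(\phi)\,|\,U\,)=\kappa\,\phi\,\omega_zG_z,\qquad\kappa=e^{\tau^2/(2N\phi^2w^4)}\asymp1 .
\]
By \eqref{eq:identity}, \eqref{eq:sum} and \eqref{eq:T},
\begin{equation}\label{eq:S}
\Ex\,T_z(\phi)=0,\qquad\Ex\Big(\sum_zT_z(\phi)\Big)^2\le Cw^4M .
\end{equation}
Together with \eqref{eq:pilot}, \eqref{eq:scales} and \eqref{eq:T}, this gives
\[
\sum_zT_z(\phim)=O_P\left(w^2\sqrt M+s_nw^2M\right)=O_P\left(w^2\sqrt M\right).
\]
For the denominator, Result \ref{res:count} and \eqref{eq:Omega} show that $M/\sum\Omega_z(\phim)$ is bounded in probability on $\Ec_\phi$. We obtain
\begin{equation}\label{eq:ell}
\left(\,\widehat\ell(\phim)-\ell_\phi\,\right)I_{\Ec_\phi}=O_P(r_n).
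\end{equation}

\noindent
{\em Proof of Theorem \ref{th:upper}:} Set $\phih=\phim$ if $\phim$ is within $1/\log n$ of an exceptional value, or if
\begin{equation}\label{eq:test}
\min_z\,(\,\bar X_z+\ell_{\phim}\,)/\phim>1/\log n .
\end{equation}
Otherwise let $\phih$ be the real solution $t$ of $\ell_t=\widehat\ell(\phim)$ nearest to $\phim$, or $\phim$ if there is none.

If $\phi$ is exceptional, then $\phih=\phim$ with probability tending to one. Let $\phi$ be non-exceptional. We have $\max_z|\tau\bar Z_z|=O_P(w^2\sqrt{\log n})$, so the left side of \eqref{eq:test} is at least $\min W^2-o_P(1)$. Outside $\Ec_\phi$ this means that $\phih=\phim$, up to an event of vanishing probability.

On $\Ec_\phi$, Result \ref{res:count} shows that the left side of \eqref{eq:test} is at most $O_P(w^2+s_n)$. So, up to an event of vanishing probability, the edge estimate is used. Since $\ell'_\phi\neq0$, the claim follows from \eqref{eq:pilot} and \eqref{eq:ell}. Every step holds along $\phi_n=\phi+O(s_n)$.\hfill$\Box$\\

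\noindent
{\bf Remark:} For $\tau=0$ and $\phi>0$, the estimator of \cite{tenorio} solves $\ell_t=-\min X_i$. By Result \ref{res:count}, $-\min X_i=\ell_\phi+O_P(n^{-2})$ on $\Ec_\phi$. Outside $\Ec_\phi$ it converges to $\ell_\phi-\phi\min W^2\neq\ell_\phi$, so that estimator is inconsistent there.

\subsection{Lower bounds}\label{sec:lower}
We imitate a change of parameter by a deformation of $U$, and hide what is left in the noise. The resulting formula for the score is a finite-dimensional version of the one used by Gobet \cite{gobet}.

Let $f_t(u)$ be a polynomial whose coefficients are smooth in $t$, and let $X_i^t=f_t(U_i)+\tau Z_i$. Let $\Sigma$ be the covariance matrix of $\Ub=(U_1,\dots,U_n)$, which is invertible by (A1). Take a locally Lipschitz vector field $\vb(\Ub)$ whose derivative has polynomial growth, and define
\[
\Dc\vb=\vb^\top\Sigma^{-1}\Ub-{\rm div}\,\vb,\qquad e_i=\partial_tf_t(U_i)-f_t'(U_i)\,v_i .
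\]
Let $\Xi(\Ub)\in[0,1]$ be Lipschitz in the maximum norm, with constant $\lambda$. For smooth $H$ of compact support, Gaussian integration by parts in $\Ub$ and in $\Zb$ gives
\begin{equation}\label{eq:ibp}
\frac{d}{dt}\,\Ex\left(\Xi\,H(\Xb^t)\right)=\Ex\left[\,H(\Xb^t)\left(\Xi\,\Dc\vb-\nabla\Xi\cdot\vb+\Xi\,\eb\cdot\Zb/\tau\right)\right].
\end{equation}
If $\Xi\,\eb=0$, the last term is absent and $\tau=0$ is allowed. Thus the measure $S\mapsto\Ex(\Xi\,I_{\Xb^t\in S})$ moves in total variation with speed at most
\begin{equation}\label{eq:speed}
\left(\Ex(\Dc\vb)^2\right)^{1/2}+\lambda\,\Ex\|\vb\|_\infty+\tau^{-1}\left(\Ex\,\Xi\,|\eb|^2\right)^{1/2}.
\end{equation}
A second integration by parts gives $\Ex(\Dc\vb)^2=\Ex\,\vb^\top\Sigma^{-1}\vb+\Ex\,{\rm tr}((\nabla\vb)^2)$, and the trace is at most $\|\nabla\vb\|_F^2$.

Let $\Hc$ be the reproducing kernel Hilbert space of $U$, with $\|v\|_\Hc^2=\sum|v_{lm}|^2/C_l$. If a function $v$ has pixel values $\vb$, then $\vb^\top\Sigma^{-1}\vb\le\|v\|^2_\Hc$. Let $\Delta$ be the Laplacian on the sphere. For $h\le1$, (A1) implies
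\begin{eqnarray}
\|v\|_\Hc&\le&Ch^{-1-\nu}\,\|(1-h^2\Delta)v\|_{L^2},\label{eq:H1}\\
\|v\|_\Hc&\le&C\left(\|v\|_{L^2}+h^{-\nu}\|\nabla v\|_{L^2}+h^{1-\nu}\|\Delta v\|_{L^2}\right).\label{eq:H2}
\end{eqnarray}

For $h\geq n^{-1/2}$, take a smooth nonnegative partition of unity $p_1,\dots,p_n$, with $p_j$ supported within $Ch$ of $x_j$ and with derivatives of order $m\le2$ bounded by $C/(nh^{2+m})$. By (A3) it can be obtained by normalizing bump functions. When $h=n^{-1/2}$ we make each bump vanish at the other pixels, so that $p_j(x_j)=1$. Our vector fields are the pixel values of
\[
v(x)=\sum_jp_j(x)\,g(U_j).
\]
They satisfy $\Ex\|\nabla\vb\|_F^2\le Ch^{-2}\,\Ex\,g'(U_1)^2$. We use two choices of $g$ and $h$.\\

\noindent
{\it The slow field.} Let $h=s_n$, $|g(0)|\le C$ and $|g'(u)|\le C(1+|u|)$. The derivatives of the $p_j$ sum to zero. So in a derivative of $v$ at $x$ of order $m=1,2$ we may replace $g(U_j)$ by $g(U_j)-g(U(x))$, and its second moment is at most $Ch^{2\nu-2m}$. By \eqref{eq:H2},
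\[
\Ex(\Dc\vb)^2\le Cs_n^{-2},\qquad\Ex\|\vb\|_\infty\le C.
\]
If $s_n=n^{-1/2}$, then $g(U_i)-v_i=0$. Otherwise its $L^4$ norm is at most $Cs_n^\nu$, and $\tau^{-1}\sqrt n\,s_n^\nu=1/s_n$. Hence a residual $e_i=f_t'(U_i)(g(U_i)-v_i)$ contributes at most $C/s_n$ to \eqref{eq:speed}.\\

\noindent
{\it The fast field.} Let $w\le h^\nu$, $W=U+1/(2t)$ and $g(U)=W/\max\{W^2,w^2\}$. Then $\Ex g^2\le C/w$ and $\Ex g'^2\le C/w^3$. By \eqref{eq:H1},
\begin{equation}\label{eq:fast}
\Ex(\Dc\vb)^2\le C\left(h^{-2-2\nu}w^{-1}+h^{-2}w^{-3}\right)\le Ch^{-2}w^{-3},\qquad\|\vb\|_\infty\le1/w .
\end{equation}
This field is an approximate inverse of $W$, with error
\[
1-W_iv_i=\sum_jp_j(x_i)\left[\,(1-W_j\,g(U_j))+(W_j-W_i)\,g(U_j)\,\right].
\]
The first term in brackets is bounded by $I_{|W_j|<w}$. The second does not contribute if $h=n^{-1/2}$. In general, conditioning on $U_j$ shows that its second moment is at most $Ch^{2\nu}/w$.

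For $0<\tau\le n^{-\nu}$ take $h=n^{-1/2}$ and $w=\sqrt\tau$. For $\tau>n^{-\nu}$ take $h=(\tau^2/n)^{1/(2+4\nu)}$ and $w=h^\nu$. In both cases $hw^{3/2}=\rho_n$ and
\begin{equation}\label{eq:resid}
\tau^{-2}\sum_i\Ex(1-W_iv_i)^2\le Cnw/\tau^2=C\rho_n^{-2}.
\end{equation}

\noindent
{\em Proof of Theorem \ref{th:lower}:} Let $f_t(u)=u+t(u^2-\sigma^2)$, with $t$ between $\phi$ and $\phi+\delta_n$. Fix $\epsilon>0$. Bounded Lipschitz functionals of the continuous field $U$ are dense in $L^1$. Approximate $I_A$ by one with values in $[0,1]$, and evaluate it at $\sum p_jU_j$ with $h=n^{-1/2}$. This gives $\Xi_0(\Ub)$, with a Lipschitz constant independent of $n$, such that $\Ex|\Xi_0-I_A|\le\epsilon$ for large $n$. It is enough to find $\Xi$ with $\Ex|\Xi-\Xi_0|\le C\epsilon$ for which \eqref{eq:speed} is $O(1/r_n)$ in case (i) and $O(1/s_n)$ in case (ii).

We begin with (ii). Let $I_R=\{u:|u|\le R,\ |1+2\phi u|\geq1/R\}$. Choose $R$ so large that, except with probability $\epsilon$, the range of $U$ lies in $I_R$ when $A$ occurs. Multiply $\Xi_0$ by a Lipschitz cutoff that equals 1 if all $U_i\in I_R$ and 0 unless all $U_i\in I_{2R}$. Use the slow field, with $g$ a Lipschitz extension of $(u^2-\sigma^2)/(1+2tu)$ from $I_{2R}$. Then \eqref{eq:speed} is $O(1/s_n)$.

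In (i) we may assume $\phi\neq0$, since (ii) covers $\phi=0$. We have $f_t'=2tW$ and $\partial_tf_t=W(U-1/(2t))-\ell'_t$. Take the slow field with $g(u)=u-1/(2t)$, and put
\begin{equation}\label{eq:v}
\vb=\frac{\vb^{\rm slow}-\ell'_t\,\vb^{\rm fast}}{2t},\qquad
e_i=W_i\,(g(U_i)-v_i^{\rm slow})-\ell_t'\,(1-W_iv_i^{\rm fast}).
\end{equation}
If $\tau\geq n^{-2}$, take $\Xi=\Xi_0$. By \eqref{eq:fast} and \eqref{eq:resid}, the speed is $O(1/\rho_n)=O(1/r_n)$.

If $\tau<n^{-2}$, use the fast field with $h=n^{-1/2}$ and $w=\epsilon/n$ instead. Multiply $\Xi_0$ by a cutoff with Lipschitz constant $1/w$ that equals 1 when $\min_i|U_i+1/(2\phi)|\geq3w$, and 0 when this minimum is at most $2w$. The cutoff differs from 1 with probability at most $Cnw=C\epsilon$. Since $\delta_n=o(n^{-2})$, all $|W_i|\geq w$ on its support, and so $\Xi\,\eb=0$. The speed is $O(\sqrt n\,w^{-3/2}+w^{-2})=O(n^2)$.

The last claim of the theorem follows by taking $S=\{|T-\phi|<|\delta_n|/2\}$.\hfill$\Box$

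\subsection{The Cramer-Rao bound}\mbox{}

\noindent
{\em Proof of Theorem \ref{th:cr}:} By \eqref{eq:ibp} with $\Xi=1$, the score is the conditional expectation of $\Dc\vb+\eb\cdot\Zb/\tau$ given $\Xb$. At $\phi=0$, the slow field with $g(u)=u^2-\sigma^2$ gives $\Fc_n(0)\le Cs_n^{-2}$. At $\phi\neq0$, the field \eqref{eq:v} gives $\Fc_n(\phi)\le C\rho_n^{-2}$.

For the reverse inequality use the blocks of Section \ref{sec:edge}, but with $w=\sqrt\tau$ in the first line of \eqref{eq:hw}. Then $hw^{3/2}\asymp\rho_n$. The bounds \eqref{eq:T} and \eqref{eq:S} still hold, because they use only the first inequality in \eqref{eq:scales}. Define
\[
\Phi(\Xb,t)=\sum_ze^{-(\bar X_z+\ell_t)/(tw^2)}\,(F_z(t)+\ell_t).
\]
By \eqref{eq:S}, $\Ex_t\,\Phi(\Xb,t)=0$ for all $t$ near $\phi$. We may differentiate this identity under the expectation over $(\Ub,\Zb)$, since for fixed $n$ the exponentials are at most $Ce^{C|\zeta_z|}$. After an integration by parts in $\Zb$, we find that the covariance of $\Phi(\Xb,\phi)$ with the score is
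\[
-\Ex\,\partial_t\Phi(\Xb,\phi)=-\sum_z\Ex\left[\,T_z'(\phi)+\ell'_\phi\left(\Omega_z(\phi)-\frac{T_z(\phi)}{\phi w^2}\right)\right].
\]
Here $\Ex|T_z'|\le Cw^3$, $\Ex T_z=0$, and $\Ex\Omega_z=\kappa\,\Ex\omega_z\geq cw$ by Result \ref{res:moments}. Since $\ell'_\phi\neq0$ and $w\to0$, the covariance is at least $cM$ in absolute value. The Cauchy-Schwarz inequality and \eqref{eq:S} now give $\Fc_n(\phi)\geq cM/w^4\asymp\rho_n^{-2}$.

Finally, apply Theorem \ref{th:lower} to the complement of $\Ec_\phi$. For every $\delta_n=o(s_n)$ the local minimax MSE is eventually at least $c\,\delta_n^2$, with $c$ independent of the sequence. Its ratio to $s_n^2$ therefore cannot tend to zero along a subsequence.\hfill$\Box$

\subsection{Higher order terms}\mbox{}

\noindent
{\em Proof of Theorem \ref{th:robust}:} For $(t,\psi)$ near $(\phi,0)$, the polynomial $u+t(u^2-\sigma^2)+\psi u^k$ has a nondegenerate critical point $u_*$ near $-1/(2\phi)$. The derivative of the critical value with respect to $\psi$ is $u_*^k\neq0$. By the implicit function theorem there is a smooth curve $\psi(t)$, with $\psi(\phi)=0$, along which the critical value is constant.

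Let $f_t$ be the polynomial along this curve. Then $\partial_tf_t$ and $f_t'$ both vanish at $u_*$, and $f'_t(u)/(u-u_*)\to2\phi$ uniformly on bounded sets as $t\to\phi$. So, for each $R$, the ratio $g=\partial_tf_t/f_t'$ is bounded and Lipschitz on $[-2R,2R]$, uniformly for $t$ near $\phi$. Now repeat the proof of Theorem \ref{th:lower}(ii) with $I_R=[-R,R]$, and put $\psi_n=\psi(\phi+\delta_n)$.\hfill$\Box$

\section{Summary}
Under (A1)--(A3), and for fixed non-exceptional $\fnl$, the local model has two optimal in-fill rates, and the sky decides which one applies. The slow rate comes from the modulation of small scale power. The fast rate comes from the edge. It is available when the field crosses the fold, and it survives noise. It does not survive an unknown offset or higher order term, because a second parameter can hold the edge fixed.

The Fisher information has the order of the fast rate, however unlikely the fold may be. By Borell's inequality, $P(\Ec_\phi)\le\exp(-(1+o(1))/(8\sigma^2\phi^2))$ as $\phi\to0$, which explains why expansions in $\phi$ do not see the effect. It also means that the fold has no practical role for the very small $\sigma\fnl$ allowed by the CMB. The fast rate matters for strongly non-Gaussian fields.

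We have determined rates, not constants or limit distributions, and the estimator was designed for the proof rather than for practice. We have not treated beams, transfer functions, the scale-invariant case $\nu=0$, or fields with $\nu\geq1$.

\appendix
\section{Proofs of the results on blocks}
We use the notation of Section \ref{sec:blocks}, and drop the index $z$ when only one block is involved.

\begin{result}\label{res:moments}{\rm
Let $w<\infty$. Then $\Ex\,\omega\geq cw$, and for every $m\geq0$
\[
\Ex\left(\omega^{1/2}|W_i|^m\right)\le\left\{\begin{array}{ll}C_m\,w\,h^{m\nu}&\mbox{if }i\in B,\\ C_m\,w^{1+m}&\mbox{if }i\in B^0.\end{array}\right.
\]
Also, $\Ex[(w^2+\overline{W^2})\,I_{|\bar W|\le Rw}]\le C_R\,w^3$ for every $R$. The constants do not depend on $\eta$ or $\Lambda$.}
\end{result}

\noindent
{\em Proof:} The density of $\bar W$ is bounded, and it is bounded below on $[-1,1]$. The variable $W_i-\bar W$ is centered and has variance at most $Ch^{2\nu}$, so
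\[
\Ex\left(\,|W_i-\bar W|^m\,\big|\,\bar W=t\,\right)\le C_m\,h^{m\nu}(1+|t|)^m .
\]
For $i\in B^0$ we may replace $h^\nu$ by $w$, because either $w=h^\nu$ or $W_i=\bar W$. Since $\omega\le e^{-\bar W^2/w^2}$, integration over $t$ gives all the upper bounds. For $|t|\le w$ we have $\Ex(\overline{W^2}\,|\,\bar W=t)\le Cw^2$, and Jensen's inequality gives the lower bound.\hfill$\Box$\\

Let $\Vc_0$ be the 11-dimensional space of functions on $\R^2$ spanned by $|\xi|^{2\nu}$ and the polynomials of degree at most three. Give it a Euclidean norm, and give $\Vc_0\otimes\Vc_0$ the induced norm. Let $\mathbb D$ be the open disc with center $(1/2,0)$ and radius $1/4$.

\begin{result}\label{res:nodes}{\rm
There are distinct points $y_1,\dots,y_J\in\mathbb D$ and $c>0$ such that, for every $q\in\Vc_0\otimes\Vc_0$, the $J\times J$ matrix
\[
A(q)=\left(\,|y_j-y_{j'}|^{2\nu}\,q(y_j,y_{j'})\,\right)
\]
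is at Frobenius distance at least $c\|q\|$ from all matrices of rank at most 134.}
\end{result}

\noindent
{\em Proof:} Let $q\neq0$. It is analytic and not identically zero on $\mathbb D\times\mathbb D$. We claim that the functions $k_y(\xi)=|\xi-y|^{2\nu}q(\xi,y)$, $y\in\mathbb D$, span an infinite-dimensional space of functions on $\mathbb D$.

If not, finitely many of them would span it, and every $k_y$ would be smooth outside one fixed finite set. Choose $y$ outside this set with $q(\cdot,y)\not\equiv0$. Along some line through $y$, the function $k_y$ has the form $|t|^{2\nu}t^mu(t)$, with $u$ analytic and $u(0)\neq0$. This is not smooth at $t=0$ because $0<2\nu<2$, a contradiction.

So for each $q$ of norm one, some finite set of points makes the rank of $A(q)$ at least 135. The same set works in a neighborhood of $q$. By compactness, a finite union of such sets works for all $q$ of norm one. The 135th singular value of $A(q)$ is then continuous and positive on the unit sphere, and hence bounded below.\hfill$\Box$\\

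We now weight the law of $W$ by $\omega$. Let $a$ be the diagonal matrix with entries $1/(Nw^2)$ on $B^0$ and 0 elsewhere, and let $\Sigma_B$ be the covariance matrix on the block. Let $\Pc\subset\R^B$ consist of the polynomials of degree at most three in $\xi_z$, and define
\[
\Vc=(I+2\Sigma_Ba)^{-1}\,\Pc,\qquad\dim\Vc\le10 .
\]
Under the probability $\widetilde P=\omega P/\Ex\omega$, the vector $\Wb$ of all pixel values is Gaussian with covariance $\St=(\Sigma^{-1}+2a)^{-1}$. On the block its covariance is $\St_B=(I+2\Sigma_Ba)^{-1}\Sigma_B$. Its mean on the block is $(I+2\Sigma_Ba)^{-1}\oneb/(2\phi)$, which belongs to $\Vc$.

\begin{result}\label{res:identity}{\rm
If $\eta$ and $h$ are small enough, there are $\Psi$ and $b$, independent of $\phi$ and satisfying \eqref{eq:psi}, such that $G$ has mean zero under $N(f,\St_B)$ for every $f\in\Vc$. In particular \eqref{eq:identity} holds.}
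\end{result}

\noindent
{\em Proof:} Under $N(f,\St_B)$,
\[
\Ex\,W_i^2W_k^2=(f_i^2+\St_{ii})(f_k^2+\St_{kk})+4\St_{ik}f_if_k+2\St_{ik}^2 .
\]
Consider the subspace of $\R^{B'}$ spanned by $\oneb$, the diagonal of $\St$, and the pointwise products of two elements of $\Vc$. Its dimension is at most 57. Let $\Pi$ be the projection on its orthogonal complement. We regard $p\in\Vc\otimes\Vc$ as a matrix indexed by $B$, and write $\St\circ p$ for the entrywise product restricted to $B'\times B'$. We will show that
\begin{equation}\label{eq:key}
\Big|\,\frac1N\sum_{i\in B^0}p_{ii}\,\Big|\le\frac{C}{Nh^{2\nu}(1+\alpha)}\,\big\|\,\Pi(\St\circ p)\Pi\,\big\|_F .
\end{equation}

Assume \eqref{eq:key} for the moment. By the Riesz representation theorem there is a matrix $\Psi=\Pi\Psi\Pi$, with the norm bound in \eqref{eq:psi}, that solves the linear system
\[
4\sum_{i,k}\Psi_{ik}\St_{ik}\,p_{ik}=\frac1N\sum_{i\in B^0}p_{ii},\qquad p\in\Vc\otimes\Vc .
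\]
We may replace $\Psi$ by its symmetric part. Taking $p=f\otimes f$, we see that $G$ has mean zero for all $f\in\Vc$ if
\[
b=\frac1N\sum_{i\in B^0}\St_{ii}-2\sum_{i,k}\Psi_{ik}\St_{ik}^2 .
\]
For finite $w$, Result \ref{res:moments} gives $\St_{ii}\le Ch^{2\nu}$ on $B$ and $\St_{ii}\le Cw^2$ on $B^0$. Hence $|b|\le Cw^2$.

To prove \eqref{eq:key} we compare the block with the planar pattern. Below, $o(1)$ denotes a quantity that is uniformly small when $\eta$ and $h$ are small. Let $\Gamma_{ik}=\gamma(|x_i-x_k|)$. By (A2),
\[
h^{-2\nu}\Gamma_{ik}=|y_j-y_{j'}|^{2\nu}+o(1)\qquad\mbox{for }i\in B^j,\ k\in B^{j'}.
\]

First we approximate $\Vc$. Since $\Sigma_B=\sigma^2\oneb\oneb^\top-\Gamma$, each $f\in\Vc$ satisfies $f=P_f+2\Gamma af$ for a cubic polynomial $P_f$, which we choose linearly in $f$. Define
\[
\iota f=P_f+2\alpha\bar f\,|\xi|^{2\nu}\in\Vc_0,\qquad f^*=\max_{i\in B^0}|f_i| .
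\]
Then, for $i\in B^j$,
\[
|\,f_i-\iota f(y_j)\,|\le o(1)\left(\|\iota f\|+\alpha f^*\right).
\]
We also have $(1+\alpha)f^*\le C\|\iota f\|$. If $\alpha\le1$, this follows from the last inequality with $j=0$. If $N=1$, it holds because $f^*=|\bar f|=|P_f(0)|$ and $2\alpha\bar f$ is a coordinate of $\iota f$. Thus $|f_i-\iota f(y_j)|\le o(1)\|\iota f\|$, and $\iota$ is injective. Put $q=(\iota\otimes\iota)p$. Expanding in an orthonormal basis of $\iota\Vc$, we get
\begin{equation}\label{eq:pq}
\begin{array}{ll}
p_{ik}=q(y_j,y_{j'})+o(1)\|q\|&\quad\mbox{for }i\in B^j,\ k\in B^{j'},\\[3pt]
|p_{ii}|\le C\|q\|/(1+\alpha)&\quad\mbox{for }i\in B^0 .
\end{array}
\end{equation}

Next we approximate $\St_B$. For some vector $u$,
\[
\St_B=\Sigma_B-2\Sigma_Ba\St_B=-\Gamma+\oneb u^\top+2\Gamma a\St_B .
\]
The last matrix has rank at most one if $w=\infty$ or $N=1$. If $w=h^\nu$, its entry for $i\in B^j$ and any $k$ is
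\[
2|y_j|^{2\nu}\,\frac1N\sum_{m\in B^0}\St_{mk}+o(1)\,h^{2\nu},
\]
because the entries of $\St_B$ are at most $Ch^{2\nu}$. In every case, $h^{-2\nu}\St_B$ is the sum of a matrix of rank at most two and a matrix with entries $-|y_j-y_{j'}|^{2\nu}+o(1)$.

The entrywise product of $p$ with a matrix of rank two has rank at most 20. Multiplying a matrix on both sides by $\Pi$ changes it by a matrix of rank at most 114. Hence $-h^{-2\nu}\,\Pi(\St\circ p)\Pi$ is the sum of three matrices: one of rank at most 134; one with entries $o(1)\|q\|$; and $A(q)$ with each entry repeated in an $N\times N$ square. The repetition multiplies the singular values by $N$. So Result \ref{res:nodes} gives
\[
h^{-2\nu}\big\|\,\Pi(\St\circ p)\Pi\,\big\|_F\geq(c-J\,o(1))\,N\|q\|\geq\tfrac c2\,N\|q\| .
\]
With the second line of \eqref{eq:pq}, this proves \eqref{eq:key}.\hfill$\Box$

\begin{result}\label{res:corr}{\rm
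For distinct centers $z$ and $z'$, and with $C$ independent of $\phi\neq0$,
\[
\left|\,\Ex(\omega_zG_z\,\omega_{z'}G_{z'})\,\right|\le C\left(\frac h{|z-z'|}\right)^{4-2\nu}\left(\Ex(\omega_zG_z^2)\,\Ex(\omega_{z'}G_{z'}^2)\right)^{1/2}.
\]}
\end{result}

\noindent
{\em Proof:} Put $\beta=(h/|z-z'|)^{4-2\nu}$ and $B=B_z$. We work under the law $\widetilde P$ weighted by $\omega_z$ alone. Let $\Gc$ and $\Gc'$ be the Gaussian spaces spanned by the centered $W_i$ with $i\in B_z$ and $i\in B_{z'}$, respectively. Let $\Gc_0\subset\Gc$ consist of the centered versions of $f^\top\St_B^{-1}\Wb_B$, $f\in\Vc$. Let $\pi_0$ and $\pi'$ be the orthogonal projections of $\Gc$ on $\Gc_0$ and $\Gc'$. We first show that
\begin{equation}\label{eq:angle}
\|\pi'-\pi'\pi_0\|\le C\beta .
\end{equation}

An element of $\Gc$ orthogonal to $\Gc_0$ is the centered version of $\mu^\top\Wb$, where $\mu$ is supported on $B$ and orthogonal to $\Vc$. Put $\mu_0=(I+2a\Sigma)^{-1}\mu$. This vector is supported on $B$ and orthogonal to $\Pc$, and
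\[
\St\mu=\Sigma\mu_0,\qquad\mu^\top\St\mu=\mu_0^\top(\Sigma+2\Sigma a\Sigma)\mu_0\geq\mu_0^\top\Sigma\mu_0 .
\]
Let $P_y(x)$ be the cubic Taylor polynomial of $K(x,y)$ at $x=z$, in the tangent coordinates. Let $\chi_z$ be a smooth cutoff at scale $h$ that equals 1 within distance $h$ of $z$ and 0 beyond $2h$. Define
\[
K^\circ(x,y)=\chi_z(x)\,\chi_{z'}(y)\,\left(K(x,y)-P_y(x)\right).
\]
By (A2), its derivatives of order $j\le2$ in $x$ and $j'\le2$ in $y$ are bounded by $Ch^{4-j-j'}|z-z'|^{2\nu-4}$. Its support has measure at most $Ch^4$. Applying \eqref{eq:H1} in each variable gives $\|K^\circ\|_{\Hc\otimes\Hc}\le C\beta$. Hence the function $v(y)=\sum_i(\mu_0)_iK^\circ(x_i,y)$ satisfies
\[
\|v\|_\Hc\le C\beta\,(\mu_0^\top\Sigma\mu_0)^{1/2}\le C\beta\,(\mu^\top\St\mu)^{1/2}.
\]
Its pixel values $\vb$ vanish on $B_z$, so $\vb^\top\St^{-1}\vb=\vb^\top\Sigma^{-1}\vb\le\|v\|_\Hc^2$. They agree with $\Sigma\mu_0=\St\mu$ on $B_{z'}$, because $\mu_0$ annihilates $P_y$. So, for any $\mu'$ supported on $B_{z'}$,
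\[
|\mu'^\top\St\mu|=|\mu'^\top\vb|\le C\beta\,(\mu'^\top\St\mu')^{1/2}(\mu^\top\St\mu)^{1/2}.
\]
This is \eqref{eq:angle}.

Now $G_z$ is a polynomial of degree four, so it has a Wiener chaos expansion with kernels $g_m\in\Gc^{\otimes m}$, $m\le4$. Conditioning on a Gaussian subspace applies the $m$th tensor power of the corresponding projection to $g_m$ (Janson \cite{janson}, Chapter 4). By Result \ref{res:identity}, $\widetilde\Ex(G_ze^\zeta)=0$ for all $\zeta\in\Gc_0$, since the weight $e^\zeta$ shifts the mean by an element of $\Vc$. Therefore $\widetilde\Ex(G_z\,|\,\Gc_0)=0$, that is, $\pi_0^{\otimes m}g_m=0$ for every $m$. It follows that
\[
\|\pi'^{\otimes m}g_m\|=\left\|\left(\pi'^{\otimes m}-(\pi'\pi_0)^{\otimes m}\right)g_m\right\|\le Cm\beta\,\|g_m\| .
\]
So $\widetilde\Ex(G_z\,|\,\Gc')$ has $L^2(\widetilde P)$ norm at most $C\beta$ times that of $G_z$. The variable $H=\omega_{z'}G_{z'}$ is measurable with respect to $\Gc'$, and thus
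\[
|\Ex(\omega_zG_zH)|\le C\beta\left(\Ex(\omega_zG_z^2)\,\Ex(\omega_zH^2)\right)^{1/2}.
\]
Finally, $\omega_zH^2\le\omega_{z'}G_{z'}^2$ because the weights are at most one.\hfill$\Box$\\

The last result says that a field that crosses the fold has many blocks near it. The second moment argument is the usual one for local times (e.g., Geman \& Horowitz \cite{geman}). We apply it conditionally at many places, so as to reach almost all of $\Ec_\phi$.

\begin{result}\label{res:count}{\rm
Let $h$ and $w$ be as in \eqref{eq:hw}, and let the true parameter converge to $\phi\neq0$. For every $\epsilon>0$ there is $R$ such that, for large $n$, the following holds on $\Ec_\phi$ except with probability $\epsilon$: at least $M/R$ blocks satisfy $\overline{W^2}\le Rw^2$ and $|\zeta_z|\le R$.}
\end{result}

\noindent
{\em Proof:} Let $k_0$ be a smooth, radial, positive definite function on $\R^3$, supported in the unit ball, with $k_0(0)=1$. For $0<r\le1$ define
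\[
K_r(x,y)=c_0\int_0^rk_0\left(\frac{x-y}t\right)t^{2\nu-1}\,dt .
\]
The integral $\int_0^\infty(1-k_0(x/t))\,t^{2\nu-1}dt$ is a constant times $|x|^{2\nu}$. So for $l\geq1$ the spectrum of $K_r$ is at most $Cc_0$ times the right side of \eqref{eq:sw}, and for $l=0$ it is at most $Cc_0$. By (A1) we can fix $c_0$ so that $K-K_r$ is positive definite for all $r$.

We may thus write $W=V+W'$, where $V$ is centered with covariance $K_r$ and is independent of $W'$. The values of $V$ on sets more than $r$ apart are independent. Uniformly in $r$,
\[
\Var\,V(x)\asymp r^{2\nu},\qquad\Var(V(x)-V(y))\asymp\min\{|x-y|,r\}^{2\nu} .
\]
By Kolmogorov's criterion, the H\"older norms of order $3\nu/4$ of $V$ and $W'$ are bounded in probability, uniformly in $r$. It also follows that $\max|V|\to0$ in probability as $r\to0$.

On $\Ec_\phi$ there are two closed caps on which $W$ is strictly positive and strictly negative. Take a great circle through their centers as the equator. All the parallels near it meet both caps, and so contain a zero of $W'$ once $\max|V|$ is small. Hence, on $\Ec_\phi$ and outside an event whose probability tends to zero with $r$, the field $W'$ has the following property. There are at least $r^{-(1+\nu)/2}$ points, mutually $2r$ apart, such that $|W'|\le r^\nu$ within distance $2r^2$ of each. Replacing $\phi$ by the true parameter adds a constant $o(1)$ to $W'$, so for large $n$ the bound holds with $2r^\nu$.

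Fix a small $r$ and condition on such a $W'$. For one of the points, let $\Nc$ be the number of centers $z$ within distance $r^2$ of it for which $|\bar W_z|\le R_1w$. For large $n$,
\[
\Ex\,\Nc\asymp\frac{r^4}{h^2}\cdot\frac{R_1w}{r^\nu}=R_1r^{4-\nu}M .
\]
Since $M\geq c$, we can choose $R_1=R_1(r)$ so that $\Ex\Nc\geq1$.

For two such centers, $\Var(\bar V_z-\bar V_{z'})\asymp|z-z'|^{2\nu}$. This holds because $|z-z'|\geq10h$, while $\bar V_z-V(z)$ has standard deviation at most $C(\eta h)^\nu$ and $\eta$ is small. Also $|\Cov(\bar V_z,\bar V_z-\bar V_{z'})|\le C|z-z'|^{2\nu}$. As $|z-z'|\le2r^2$, the joint density of $(\bar V_z,\bar V_{z'})$ is at most $Cr^{-\nu}|z-z'|^{-\nu}$. The sum of $|z-z'|^{-\nu}$ over these pairs is at most $Ch^{-4}r^{8-2\nu}$. Therefore
\[
\Ex\,\Nc^2\le\Ex\,\Nc+CR_1^2M^2r^{8-3\nu}\le Cr^{-\nu}(\Ex\,\Nc)^2 .
\]
The Paley-Zygmund inequality gives $P(\Nc\geq\frac12\Ex\Nc)\geq cr^\nu$, with $c$ independent of $r$.

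The counts at the different points are conditionally independent. The probability that all of them fall short is at most $\exp(-cr^{-(1-\nu)/2})$, which tends to zero with $r$. So there are $R_1$ and $c_1>0$ such that, on $\Ec_\phi$ and except with probability $\epsilon/2$, at least $c_1M$ blocks have $|\bar W_z|\le R_1w$.

We now drop the conditioning. By the last bound of Result \ref{res:moments}, the expected number of blocks that have $|\bar W_z|\le R_1w$ and also $\overline{W^2}>Rw^2$ or $|\zeta_z|>R$ is at most $C_{R_1}M/R$. For large $R$, Markov's inequality makes this number smaller than $c_1M/2$, except with probability $\epsilon/2$.\hfill$\Box$

\end{document}
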